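# Estimating Cross-Sectional Dependence from Averages: Sharp Panel-Length Exponents for Gaussian and Non-Gaussian Autoregressive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Pan, Yang and Zhang (2019) estimate an exponent of cross-sectional dependence $\alpha_0<1/2$ from an autocovariance of the cross-sectional average. Their method needs a factor that is more persistent than the errors. We determine how far any estimator based on the averages can go. The model has one AR(1) factor, weakly cross-correlated linear errors from either of two classes with geometric memory, finite moments of all orders, and $T=N^{b+o(1)}$ periods. Consistent estimation is possible if $b$ exceeds

$$\min_j\big\{j(1-2\alpha_0)+2(\omega^{-1}-1)(1-j\alpha_0)_+\big\},$$

and impossible in the local minimax sense if $b$ is smaller. Here $j\ge2$ runs over the orders of the nonzero cumulants of the factor shock, and $\omega\in[0,1]$ is an explicit measure of how much the dynamics of factor and errors differ. In particular, a non-Gaussian factor makes every positive exponent estimable from a polynomially long series, even when factor and errors have identical autocorrelations. We also find the corresponding threshold for convergence rates up to $N^{-\alpha_0/2}$ when the constants of the common component are known.

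## 1 Introduction

The exponent of cross-sectional dependence measures the reach of a common factor in a panel of $N$ units observed for $T$ periods. It equals $\alpha_0$ when the loadings sum to order $N^{\alpha_0}$, for instance when $[N^{\alpha_0}]$ units carry loadings with nonzero mean. Bailey, Kapetanios and Pesaran (2016) estimate it from the variance of the cross-sectional average $\bar x_t$. This works for $\alpha_0>1/2$, where the factor dominates that variance.

Gao, Pan, Yang and Zhang (2019), henceforth GPYZ, pass below $1/2$ by using $\mathrm{Cov}(\bar x_t,\bar x_{t+\tau})$. They need the errors to decorrelate faster than the factor. Even for serially independent errors, their marginal estimator requires $T\gg N^{2-4\alpha_0}$ for consistency and $T\gg N^{2-3\alpha_0}$ for its central limit theorem. This paper asks which of these requirements can be removed.

We study the information in the aggregate series $\bar x_1,\dots,\bar x_T$. This is what the marginal estimator of GPYZ uses, and it is all that is available when only an index is published. Bailey, Kapetanios and Pesaran (2021) and Chen and Lam (2024) estimate factor strength from the individual series, which is a different problem and can be much easier. For Gaussian data independent over time, Arias-Castro, Bubeck and Lugosi (2015) detect $N^{\alpha_0}$ equicorrelated units from $O(\log N)$ periods. They also show that the test based on squared averages needs about $N^{2-4\alpha_0}$ periods. That is the closest earlier lower bound known to us.

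For an AR(1) factor and the error classes of Section 2, we make three contributions.

1. We construct estimators from filtered cumulants of $\bar x_t$. For a non-Gaussian factor they need no difference in persistence. The barrier at $1/2$ is the first of the barriers $1/2,1/3,1/4,\dots$, one for each cumulant order.
2. We prove a matching lower bound for all functions of the averages. It holds for every shock distribution with finite moments, and the panels in its proof satisfy Assumptions 1–3 of GPYZ.
3. We identify when GPYZ can be improved. Their powers $2-4\alpha_0$ and $2-3\alpha_0$ are optimal for serially independent errors. For serially dependent errors, non-Gaussian shocks or real autoregressive roots can shorten the required series by a power of $N$.

Several ideas are borrowed. Identification through non-Gaussianity goes back at least to Reiersøl (1950). For independent observations in heavy Gaussian noise, the first informative moment is known to govern the sample size; see Bandeira, Niles-Weed and Rigollet (2020) and Balanov, Bendory and Edidin (2026). Here the observations are dependent, and the noise can itself imitate the low-order cumulants. Harmonic measure and Blaschke products are classical in stable analytic continuation (Fisher and Micchelli, 1980; Trefethen, 2020). Polyanskiy, Suresh and Wu (2017) combine such estimates with duality to obtain minimax bounds.

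Section 2 states the model. Section 3 gives the estimators and theorems, Section 4 works out examples, and Section 5 concludes. Appendix A proves the theorems from four lemmas, which are stated in Appendix B and proved in Appendix C.

## 2 The model

Consider

$$x_{it}=\mu_i+\beta_if_t+u_{it},\qquad i\le N,\ t\le T,\tag{2.1}$$

where the $\mu_i$ are constants, and the loadings, factor and errors are mutually independent. Throughout, $N\to\infty$ and $\log T/\log N\to b\in(0,\infty)$.

A *filter* is a real sequence $\psi=(\psi_l)_{l\ge0}$, extended by zero to $l<0$. Write $\psi^{[x]}=(x^l)_{l\ge0}$, with $0^0=1$. We consider two classes $\Psi$ of filters, each with an associated subset $K$ of the unit disc.

- **(AR)** Autoregressions: $\Psi=\{\psi^{[x]}:x\in K\}$, where $K=[a,h]$ and $-1<a<h<1$.
- **(GD)** Geometric decay: $\Psi=\{\psi:|\psi_l|\le h^l\text{ for all }l\ge0\}$, where $K=\{z\in\mathbb C:|z|\le h\}$ and $0\le h<1$.

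The class is fixed and known. Class (GD) with $h=0$ gives serially independent errors.

**Assumption 1.** The errors are

$$u_{it}=\sum_q\phi_{iq}\sum_{l\ge0}\psi_{ql}\nu_{q,t-l},\qquad \psi_q\in\Psi,\quad \sum_q\phi_{iq}^2<\infty .$$

The $\nu_{qt}$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. With $c_q=\sum_i\phi_{iq}$ and a constant $C_0$,

$$\sup_q\sum_i|\phi_{iq}|\le C_0,\qquad \sum_qc_q^2\le C_0N .$$

The coefficients $\phi_{iq}$ and $\psi_{ql}$ are unknown and may depend on $N$.

**Assumption 2.** For some $\mu_v\ne0$ and $\alpha_0\in(0,1]$,

$$s_N:=\sum_i\beta_i=\mu_vN^{\alpha_0}\{1+O_P(N^{-\alpha_0/2})\}.$$

**Assumption 3.** The factor is stationary with $f_t=\rho f_{t-1}+\zeta_t$ for a fixed $|\rho|<1$. The $\zeta_t$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite.

These assumptions relate to those of GPYZ as follows.

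1. Assumption 1 uses their linear error form, without a separable covariance but with stronger moment and memory conditions. Class (AR) covers aggregates of heterogeneous AR(1) series, as in Granger (1980), with roots bounded away from one.
2. Assumption 2 holds for their loadings, and in particular for the *sparse design*

$$\beta_i=v_i\,1\{i\le[N^{\alpha_0}]\},\qquad v_i\ \text{i.i.d.},\quad Ev_i=\mu_v\neq0,\quad \mathrm{Var}(v_i)=\sigma_v^2>0,\quad Ev_i^6<\infty .\tag{2.2}$$

3. Assumption 3 is a one-factor version of the dynamics in their Examples 1 and 2.

Two quantities determine the answer. The first is

$$\mathcal J=\{j\ge2:\kappa_j\ne0\},$$

where $\kappa_j$ is the $j$th cumulant of $\zeta_t$. If $\mathcal J$ is finite, the characteristic function of $\zeta_t$ is the exponential of a polynomial. By Marcinkiewicz (1939), such a polynomial has degree at most two. So $\mathcal J=\{2\}$ for Gaussian shocks, and $\mathcal J$ is infinite otherwise.

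The second is a harmonic measure. Let $\omega(\cdot)$ be continuous on the closed unit disc, equal to $0$ on $K$, equal to $1$ on the unit circle, and harmonic in between. Put $\omega=\omega(\rho)$. Then $\omega=0$ exactly when $\rho\in K$, that is, when the errors may share the dynamics of the factor. Explicitly,

$$\omega=\frac{\log(|\rho|/h)}{\log(1/h)}\qquad\text{in (GD), for }|\rho|>h>0,\tag{2.3}$$

$$\omega=\frac{\int_h^\rho Q(x)^{-1/2}dx}{\int_h^1Q(x)^{-1/2}dx}\qquad\text{in (AR), for }\rho>h,\tag{2.4}$$

where $Q(x)=(x-a)(x-h)(1-ax)(1-hx)$. In (GD) with $h=0$, set $\omega=1\{\rho\ne0\}$.

## 3 The estimation method

The joint cumulant of a linear process at times $\mathbf t=(t_1,\dots,t_j)$ equals the $j$th cumulant of its shock multiplied by

$$A_j(\psi;\mathbf t)=\sum_{l\in\mathbb Z}\psi_{t_1-l}\cdots\psi_{t_j-l}.$$

For an autoregression,

$$A_j(\psi^{[x]};\mathbf t)=\frac{x^{d(\mathbf t)}}{1-x^j},\qquad d(\mathbf t)=\sum_i(t_i-\min\mathbf t).\tag{3.1}$$

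Put $y_t=\sqrt N\,\bar x_t$. Given the loadings, the order-$j$ cumulant of $(y_{t+\tau},y_t,\dots,y_t)$, for $j\ge 2$ and $\tau\ge0$, is

$$C_j(\tau)=S_j\rho^\tau+N^{-j/2}\kappa_j(\nu)\sum_qc_q^j\sum_{l\ge0}\psi_{q,l+\tau}\psi_{ql}^{j-1},\qquad S_j=\frac{\kappa_js_N^j}{N^{j/2}(1-\rho^j)},\tag{3.2}$$

where $\kappa_j(\nu)$ is the $j$th cumulant of $\nu_{qt}$. For $j\in\mathcal J$, the signal $S_j$ has order $N^{j\alpha_0-j/2}$, while the errors contribute $O(N^{1-j/2})$. The factor therefore dominates once $j\alpha_0>1$. At lower orders we combine lags to suppress the errors.

In (GD), let $B_n(z)=z^n$, which selects the single lag $n$. In (AR), let $F$ be the distribution on $K$ with density proportional to $|Q|^{-1/2}$, and set

$$B_n(z)=\prod_{i=1}^n\frac{z-h_{ni}}{1-h_{ni}z},\qquad h_{ni}=F^{-1}\Big(\frac{i-1/2}{n}\Big).$$

In both cases $B_0=1$ and $|B_n|\le1$ on the disc. Write $B_n(z)=\sum_\tau p_{n\tau}z^\tau$ and $\|B_n\|_K=\max_K|B_n|$.

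Let $M=\lceil\log^3N\rceil$ and $n_N=\lfloor\log^2N\rfloor$. Let $\widehat C_j(\tau)$ be the joint cumulant of the empirical distribution of $(y_{t+\tau},y_t,\dots,y_t)$ over $t\le T-M-1$. For $0\le n\le n_N$ and $k\in\{0,1\}$, define

$$\widehat G^{(k)}_{jn}=\sum_{\tau=0}^Mp_{n\tau}\widehat C_j(\tau+k),\qquad \Delta_{jn}=N^{1-j/2}\|B_n\|_K+\{1+\widehat C_2(0)\}^{j/2}T^{-1/2}.$$

The statistic $\widehat G_{jn}=\widehat G_{jn}^{(0)}$ estimates $S_jB_n(\rho)$. The two terms of $\Delta_{jn}$ measure its bias and its sampling error.

### 3.1 The marginal estimator

Suppose that $\mu_v$, $\rho$ and the $\kappa_j$ are known, and fix a maximal order $J$. Choose $(j,n)$ to maximize $|\widehat G_{jn}|/\Delta_{jn}$ over $j\in\mathcal J$, $j\le J$ and $n\le n_N$. Set

$$\widehat\alpha=\frac12+\frac1{j\log N}\log\left|\frac{(1-\rho^j)\widehat G_{jn}}{\mu_v^j\kappa_jB_n(\rho)}\right|.$$

### 3.2 The joint estimator

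Now suppose that only $N$, the class $\Psi$ and the averages are known. Among the pairs with $2\le j\le M$ and $n\le n_N$ that satisfy

$$|\widehat G_{jn}|\ge(n+1)M^5\Delta_{jn},\tag{3.3}$$

take the smallest $j$, and for that $j$ the smallest $n$. Set

$$\widetilde\rho=\frac{\widehat G^{(1)}_{jn}}{\widehat G_{jn}},\qquad \widetilde\alpha=\frac12+\frac1{j\log N}\log\left|\frac{\widehat G_{jn}}{B_n(\widetilde\rho)}\right|.$$

Either estimator is set to zero when its definition fails.

### 3.3 Asymptotic properties

For $0<\alpha\le1/2$ and $0\le r\le\alpha/2$, define

$$b_j(\alpha,r)=j(1-2\alpha)+2r+2\,\frac{1-\omega}{\omega}\,(1+r-j\alpha)_+,\qquad b^*(\alpha,r)=\min_{j\in\mathcal J}b_j(\alpha,r).\tag{3.4}$$

When $\omega=0$, the last term of $b_j$ is $0$ if $j\alpha>1+r$, and $+\infty$ otherwise. The parameter $r$ describes a target accuracy $N^{-r}$, so $r=0$ corresponds to consistency.

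**Theorem 1.** *Let Assumptions 1–3 hold with $\alpha_0\le1/2$, and let $0\le r\le\alpha_0/2$. Suppose that $b>b^*(\alpha_0,r)$, and that the minimum in (3.4) is attained at some $j\le J$. Then*

$$(\widehat\alpha-\alpha_0)\log N=\log\left|\frac{s_N}{\mu_vN^{\alpha_0}}\right|+o_P(N^{-r}).\tag{3.5}$$

*In particular, $\widehat\alpha-\alpha_0=o_P(N^{-r})$. If $r=\alpha_0/2$ and the loadings follow (2.2), then*

$$N^{\alpha_0/2}(\widehat\alpha-\alpha_0)\log N\xrightarrow{d}\mathcal N(0,\sigma_v^2/\mu_v^2).$$

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\alpha_0\le1/2$ and $b>b^*(\alpha_0,0)$, or that $\alpha_0>1/2$. Then $\widetilde\alpha-\alpha_0=O_P(1/\log N)$.*

Assumption 1 allows arbitrary triangular arrays. Both theorems therefore hold uniformly over the errors, for a given $C_0$ and law of $\nu$. Theorem 1 with $r>0$ also covers the drifting exponent $\alpha_0-N^{-r}$, because the proof of (3.5) uses only that $|s_N|$ has order $N^{\alpha_0}$.

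The next theorem shows that the threshold cannot be lowered.

**Theorem 3.** *Fix a class $\Psi$, a factor satisfying Assumption 3, and a law of $v_i$ as in (2.2). Let $0<\alpha_0<1/2$, $0\le r\le\alpha_0/2$ and $b<b^*(\alpha_0,r)$. If $\omega=0$, suppose that $j\alpha_0\ne1+r$ for all $j\in\mathcal J$. Let $\alpha_1$ be any fixed number in $(0,\alpha_0)$ if $r=0$, and let $\alpha_1=\alpha_0-N^{-r}$ if $r>0$.*

*(i) There is a family $\mathcal U_N$ of error distributions, each i.i.d. across units and satisfying Assumption 1 with $C_0=3$ and a common law of $\nu$, for which the following holds. Let $P_{\alpha,U}$ be the law of the panel with the sparse design of exponent $\alpha$ and errors $U$. Then every estimator $\check\alpha=\check\alpha(\bar x_1,\dots,\bar x_T)$ satisfies*

$$\liminf_{N\to\infty}\ \max_{\alpha\in\{\alpha_0,\alpha_1\}}\ \sup_{U\in\mathcal U_N}P_{\alpha,U}\Big(|\check\alpha-\alpha|\ge\frac{\alpha_0-\alpha_1}2\Big)\ge\frac12 .\tag{3.6}$$

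*The estimator may depend on $\rho$ and on the laws of $\zeta$, $\nu$ and $v_i$.*

*(ii) There is also a family of panels satisfying Assumptions 1–3, with equal loadings $\beta_i=s_N/N$, for which (3.6) holds for every estimator that uses the whole panel.*

The excluded values of $\alpha_0$ are isolated, and $b^*$ is nonincreasing in $\alpha$. At an excluded value, Theorem 3 thus applies to all slightly smaller exponents. So $b<b^*(\alpha_0,r)$ always rules out accuracy $o_P(N^{-r})$ uniformly in a neighbourhood of $\alpha_0$.

When $T$ and $N$ are comparable, the answer is particularly simple.

**Proposition 1.** *Under Assumptions 1–3, let $b=1$. Let $k$ be the smallest $j\ge3$ with $\kappa_j\ne0$, with $k=\infty$ for Gaussian shocks, and put*

$$\alpha_*=\min\Big\{\frac12-\frac\omega4,\ \frac12-\frac1{2k}\Big\}.$$

*Then $\widetilde\alpha$ is consistent for every $\alpha_0>\alpha_*$. On no open interval of exponents below $\alpha_*$ is any function of the averages consistent uniformly over the errors.*

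*Proof.* For $\alpha\le1/2$, $b_2(\alpha,0)$ is below one when $\alpha>1/2-\omega/4$, and above one when $\alpha<1/2-\omega/4$. For $j\ge3$ we have $b_j(\alpha,0)\ge j(1-2\alpha)$. Equality holds when $\alpha>1/2-1/(2j)$, because then $j\alpha>1$. Now apply Theorems 2 and 3. ∎

## 4 Examples

### 4.1 Example 1: serially independent errors

Take (GD) with $h=0$ and $\rho\neq0$. Then $\omega=1$ and $b^*(\alpha_0,r)=2-4\alpha_0+2r$ for every shock distribution. The choices $r=0$ and $r=\alpha_0/2$ give $2-4\alpha_0$ and $2-3\alpha_0$. These are the powers required in Proposition 1 of GPYZ, so no function of the averages improves either one.

### 4.2 Example 2: a Gaussian factor and persistent errors

Here $b^*(\alpha_0,0)=(2-4\alpha_0)/\omega$. Suppose the error autocovariances are of order $h^\tau$, with $0<h<\rho$. The remainder bounds in Theorem 1 of GPYZ vanish only if

$$h^\tau+T^{-1/2}=o(N^{2\alpha_0-1}\rho^\tau).$$

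Optimizing over $\tau$ gives the threshold $(2-4\alpha_0)/\omega$ with $\omega$ from (2.3). A single lag is therefore optimal in (GD).

In (AR), combining lags does better. As $h\uparrow\rho$, the value (2.3) is of order $\rho-h$, whereas (2.4) is of order $\sqrt{\rho-h}$.

### 4.3 Example 3: no difference in persistence

If $\rho\in K$, then

$$b^*(\alpha_0,0)=j^*(1-2\alpha_0),\qquad j^*=\min\{j\in\mathcal J:j>1/\alpha_0\}.$$

For $\alpha_0<1/2$, this is infinite for a Gaussian factor and finite for every other factor. With skewed shocks and $T\asymp N$, the boundary of consistent estimation is exactly $1/3$.

The table evaluates $b^*(\alpha_0,0)$ at $\rho=0.9$. Centred exponential shocks have $\mathcal J=\{2,3,\dots\}$.

| Errors | $\omega$ | $\alpha_0=0.4$, Gaussian | $\alpha_0=0.4$, exponential | $\alpha_0=0.3$, Gaussian | $\alpha_0=0.3$, exponential |
|---|---|---|---|---|---|
| (GD), $h=0$ | 1 | 0.40 | 0.40 | 0.80 | 0.80 |
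| (AR), $K=[0,0.88]$ | 0.383 | 1.04 | 0.60 | 2.09 | 1.52 |
| (GD), $h=0.88$ | 0.176 | 2.28 | 0.60 | 4.55 | 1.60 |
| (GD), $h=0.9$ | 0 | $\infty$ | 0.60 | $\infty$ | 1.60 |

## 5 Conclusions and discussion

An aggregate series reveals a weak factor through its dynamics and through its non-Gaussianity. Formula (3.4) gives the exact trade-off in the model of Section 2. Raising the cumulant order increases the sampling cost $j(1-2\alpha_0)$, but leaves less error bias to be removed by filtering.

The results are sharp in the power of $N$ and do not cover $b=b^*$. The logarithmic thresholds were chosen to keep the proofs short, and we make no claim about finite samples. Several factors, lagged loadings and heavy-tailed errors are not treated. Under the sparse design, the lower bound concerns the averages only.

## Appendix A: Proofs of the main results

A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. "With high probability" means with probability tending to one, and TV denotes total variation distance. We use the following consequence of Rosenthal's inequality: for $p\ge2$ and independent centred $\varepsilon_k$ with bounded $p$th moments,

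$$\Big\|\sum_ka_k\varepsilon_k\Big\|_p\le C_p\Big(\sum_ka_k^2\Big)^{1/2}.\tag{A.1}$$

Write $g_j=1+r-j\alpha_0$, $b_j=b_j(\alpha_0,r)$ and $b^*=b^*(\alpha_0,r)$.

### A.1 Proof of Theorem 1

Take $j\in\mathcal J$ with $j\le J$ and $b>b_j$. We claim that there are $\eta>0$ and a deterministic $n\le n_N$ such that, with high probability,

$$|S_jB_n(\rho)|\ge N^{r+\eta}\Delta_{jn}.\tag{A.2}$$

Since $\alpha_0\le1/2$, Assumption 2 and Lemma 2 give, with high probability,

$$|S_j|\asymp N^{j\alpha_0-j/2},\qquad \Delta_{jn}\le N^{1-j/2}\|B_n\|_K+N^{-b/2+o(1)}.$$

If $g_j<0$, take $n=0$. The ratios of $|S_j|$ to the two terms bounding $\Delta_{jn}$ have exponents $r-g_j$ and $r+(b-b_j)/2$. Both exceed $r$.

If $g_j\ge0$, then $\omega>0$ because $b_j$ is finite. Take $n$ from Lemma 1 with $\lambda>g_j/\omega$. The two ratios for $|S_jB_n(\rho)|$ have exponents at least

$$r-g_j+\omega\lambda\qquad\text{and}\qquad r+\frac{b-b_j}2-(1-\omega)\Big(\lambda-\frac{g_j}\omega\Big).$$

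Both exceed $r$ when $\lambda$ is close to $g_j/\omega$. This proves (A.2).

By (A.2) and Lemma 2, the pair selected in Section 3.1 satisfies $|\widehat G_{jn}|/\Delta_{jn}\ge N^{r+\eta}-M^3$ with high probability. Applying Lemma 2 to that pair gives

$$\widehat G_{jn}=S_jB_n(\rho)\{1+o_P(N^{-r})\}.$$

Substituting the definition of $S_j$ yields (3.5). The remaining statements follow from Assumption 2 and the central limit theorem for $\sum_iv_i$. ∎

### A.2 Proof of Theorem 2

For some fixed order $j_1\in\mathcal J$, (A.2) holds with $r=0$. If $\alpha_0\le1/2$, this was just shown. If $\alpha_0>1/2$, take $(j_1,n)=(2,0)$, for which $|S_2|\asymp N^{2\alpha_0-1}$ and $\Delta_{20}\asymp1+N^{2\alpha_0-1}T^{-1/2}$.

Work on the event where (A.2) holds and Lemma 2 holds for all $j\le j_1$. For large $N$, some pair of order $j_1$ satisfies (3.3). The selected pair $(j,n)$ therefore has $j\le j_1$, and (3.3) and Lemma 2 give

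$$\Big|\frac{S_jB_n(\rho)}{\widehat G_{jn}}-1\Big|\le M^{-2},\qquad|\widetilde\rho-\rho|\le2M^{-2}.$$

In particular, $\kappa_j\ne0$. We next show that $B_n(\widetilde\rho)/B_n(\rho)\to1$.

If $\rho\notin K$, each of the $n$ factors of $B_n$ has a uniformly bounded logarithmic derivative near $\rho$. The ratio is then $1+O(nM^{-2})=1+o(1)$.

If $\rho\in K$, we show that $n=0$. Otherwise (3.3), Lemma 2 and $\|B_n\|_K\le1$ give

$$|S_j|\,\|B_n\|_K\ge|S_jB_n(\rho)|\ge(2M^5-M^3)\Delta_{jn}\ge(2M^5-M^3)\|B_n\|_K\Delta_{j0}.$$

Since $\Delta_{jn}>0$, we have $\|B_n\|_K>0$ and may cancel it. Hence

$$|\widehat G_{j0}|\ge(2M^5-2M^3)\Delta_{j0}\ge M^5\Delta_{j0},$$

which contradicts the minimality of $n$.

In both cases $\widehat G_{jn}/B_n(\widetilde\rho)=S_j\{1+o(1)\}$. Finally, $\log|S_j|=j(\alpha_0-1/2)\log N+O_P(1)$ uniformly over the finitely many $j\in\mathcal J$ with $j\le j_1$. ∎

### A.3 Proof of Theorem 3

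The idea is to build errors whose aggregate imitates a factor with any prescribed loading sum $z$. A true sum $s$ with imitation $z$ then cannot be distinguished from a true sum $z$ with imitation $s$. Take $\mu_i=0$ and $N$ large.

**Step 1: constants.** Put $\bar s=\mu_vN^{\alpha_0}$ and

$$I_N=\{z\in\mathbb R:|z-\bar s|\le MN^{\alpha_0-r}\}.$$

Under either exponent, $s_N-\bar s=O_P(N^{\alpha_0/2})+O(N^{\alpha_0-r}\log N)$. Since $r\le\alpha_0/2$, we have $s_N\in I_N$ with high probability. For fixed $j$, uniformly in $s,z\in I_N$,

$$|s^j-z^j|\le N^{j\alpha_0-r+o(1)}=N^{1-g_j+o(1)}.\tag{A.3}$$

The set $\mathcal J_0=\{j\in\mathcal J:g_j>0\}$ is finite and contains $2$. Let $j_0$ be its largest element. Choose $0<\eta<\min_{j\in\mathcal J_0}g_j$ with $2\eta<b^*-b$, and also with $2\eta/\omega<b^*-b$ if $\omega>0$. Then choose, in this order, $\theta$, $c$ and integers $R$ and $L$ with

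$$\theta=N^{-\eta/(2j_0)},\qquad 0<2c<\min\Big\{\frac12-\alpha_0,\frac\eta{2j_0}\Big\},\qquad R>\frac{2b}c,\qquad L=\max(2R,j_0).$$

For each $j\in\mathcal J_0$, apply Lemma 3 with $\lambda=g_j-\eta$. Pool the resulting filters as $\psi^1,\dots,\psi^m$, where $m\le N^{o(1)}$. Let $w_{kj}$ be the weight of $\psi^k$ at order $j$. Set $w_{kj}=0$ if that filter is not used at order $j$, or if $j\notin\mathcal J_0$.

**Step 2: the errors.** Let $\nu$ have the law of $(Z+\zeta)/\sqrt2$, where $Z$ is standard normal and independent of $\zeta$. Then $\kappa_j(\nu)\ne0$ for all $j\in\mathcal J$. For $z\in I_N$ and each $k\le m$, choose numbers $\sigma_{k2}(z),\dots,\sigma_{kL}(z)$ with

$$\sum_{l=2}^L\sigma_{kl}(z)^j=\sum_{l=2}^Ll^j+\frac{\kappa_j}{\kappa_j(\nu)}\,\frac{w_{kj}(z^j-\bar s^j)}{N\theta^j},\qquad j=2,\dots,L,\tag{A.4}$$

where the last term is zero for $j\notin\mathcal J_0$.

By (A.3) and Lemma 3, that term is at most $N^{-\eta/2+o(1)}$ in absolute value. At $\sigma_{kl}=l$, the Jacobian $(jl^{j-1})_{2\le j,l\le L}$ is a rescaled Vandermonde matrix and is invertible. The inverse function theorem gives solutions $\sigma_{kl}(z)=l+o(1)$, uniformly in $k$ and $z$, and continuous in $z$.

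Define the error distribution $U(z)$ by

$$u_{it}=e_{it}+\theta\sum_{k=1}^m\sum_{l=2}^L\sigma_{kl}(z)\,e^{kl}_{it}.$$

All processes on the right are independent linear processes with shocks distributed as $\nu$. The process $e_{it}$ has filter $\psi^{[h]}$, and $e_{it}^{kl}$ has filter $\psi^k$.

These errors are i.i.d. across units. Each shock sequence enters one unit, with coefficient at most one, and $\sum_qc_q^2\le2N$. So Assumption 1 holds, and so does the separability condition of GPYZ. Let $\mathcal U_N=\{U(z):z\in I_N\}$, and put $U(z)=U(\bar s)$ for $z\notin I_N$.

**Step 3: matching cumulants.** Let $P_{s,z}$ be the law of $(y_1,\dots,y_T)$ given $s_N=s$ and errors $U(z)$. In Steps 3 and 4, all bounds are uniform in $s,z\in I_N$. We have

$$y_t=W^{s,z}_t+N^{-1/2}\sum_ie_{it},\qquad W_t^{s,z}=N^{-1/2}\Big\{sf_t+\theta\sum_{i,k,l}\sigma_{kl}(z)e^{kl}_{it}\Big\}.$$

For $2\le j\le L$, the joint cumulant of $W^{s,z}$ at times $\mathbf t$ is

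$$N^{-j/2}\Big\{\kappa_js^jA_j(\psi^{[\rho]};\mathbf t)+N\theta^j\kappa_j(\nu)\sum_kA_j(\psi^k;\mathbf t)\sum_l\sigma_{kl}(z)^j\Big\}.$$

By (A.4), the cumulants of $W^{s,z}$ and $W^{z,s}$ differ by

$$N^{-j/2}\kappa_j(s^j-z^j)\Big\{A_j(\psi^{[\rho]};\mathbf t)-\sum_kw_{kj}A_j(\psi^k;\mathbf t)\Big\}.\tag{A.5}$$

There are three cases.

- If $j\notin\mathcal J$, or if $j\in\mathcal J_0$ and $\omega=0$, then (A.5) vanishes.
- If $j\in\mathcal J\setminus\mathcal J_0$, its modulus is at most $N^{j\alpha_0-j/2-r+o(1)}=N^{-b_j/2+o(1)}$. For $\omega=0$ this uses $g_j\ne0$.
- If $j\in\mathcal J_0$ and $\omega>0$, then (A.3) and Lemma 3 bound its modulus by $N^{-b_j/2+\eta(1-\omega)/\omega+o(1)}$.

By the choice of $\eta$, (A.5) is $O(N^{-b/2-\eta})$ in every case. Both processes are centred, and (A.1) gives $\|W_t^{s,z}\|_p=O(N^{-2c})$ for every $p$. Moments are fixed polynomials in cumulants. Hence all mixed moments of order at most $L$ also differ by $O(N^{-b/2-\eta})$.

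**Step 4: indistinguishability.** The process $N^{-1/2}\sum_ie_{it}$ contains an independent Gaussian AR(1) summand with shock variance $1/2$. Its covariance matrix is at least $\frac12(1+|h|)^{-2}I\succeq I/9$. We can therefore write

$$y_t=W_t^{s,z}+Z_t/3+V_t,$$

where the three processes are independent, the $Z_t$ are i.i.d. standard normal, and the law of $V$ does not depend on $(s,z)$. Adding $V$ cannot increase total variation, so

$$\mathrm{TV}(P_{s,z},P_{z,s})\le\mathrm{TV}(Z+3W^{s,z},\,Z+3W^{z,s}).$$

For either process $W$, form $\check W_t$ by deleting from $W_t$ all shocks dated before $t-M$, and then replacing the result by zero if its modulus exceeds $N^{-c}/3$. By (A.1), geometric decay and Markov's inequality, $\|W_t-\check W_t\|_p$ is negligible for every $p$. So mixed moments change negligibly. Also

$$\mathrm{TV}(Z+3W,Z+3\check W)\le3\sum_tE|W_t-\check W_t|,$$

which is negligible. Lemma 4 applies to $3\check W^{s,z}$ and $3\check W^{z,s}$, along any sequence of pairs $(s,z)$. It gives

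$$\sup_{s,z\in I_N}\mathrm{TV}(P_{s,z},P_{z,s})\to0 .$$

**Step 5: conclusion.** Let $s^{(0)}$ and $s^{(1)}$ be independent loading sums from (2.2), with exponents $\alpha_0$ and $\alpha_1$. Define the mixtures

$$\mathbb P_0=E\,P_{s^{(0)},s^{(1)}},\qquad \mathbb P_1=E\,P_{s^{(1)},s^{(0)}}.$$

By independence, $\mathbb P_k$ is an average over $U\in\mathcal U_N$ of the laws of $(y_t)$ under $P_{\alpha_k,U}$. Steps 1 and 4 give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.

The events $\mathcal E_k=\{|\check\alpha-\alpha_k|<(\alpha_0-\alpha_1)/2\}$, for $k=0,1$, are disjoint. Hence $\mathbb P_0(\mathcal E_0)+\mathbb P_1(\mathcal E_1)\le1+o(1)$, which proves (i).

For (ii), replace each panel above by $x'_{it}=\bar x_t+e'_{it}$, where the $e'_{it}$ are fresh independent copies of $e_{it}$. The new loadings are $s_N/N$, and each old shock sequence now has coefficients $\phi'_{iq}=c_q/N$. Thus Assumptions 1–3 hold, with the same exponent and $C_0=3$. The new panel is obtained from the old averages by a randomization that does not depend on the parameters. Its two mixture laws therefore also merge in total variation. ∎

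## Appendix B: Some lemmas

**Lemma 1.** *Suppose that $\omega>0$. For every $\lambda>0$ there is $n=O(\log N)$ with*

$$\|B_n\|_K\le N^{-\lambda+o(1)},\qquad|B_n(\rho)|\ge N^{-(1-\omega)\lambda+o(1)}.$$

**Lemma 2.** *Let Assumptions 1–3 hold, fix $j\ge2$, and put $D^2=1+s_N^2/N$. With high probability, $1+\widehat C_2(0)\asymp D^2$ and*

$$|\widehat G_{jn}^{(k)}-S_j\rho^kB_n(\rho)|\le M^3\Delta_{jn}\qquad\text{for all }n\le n_N,\ k\in\{0,1\}.$$

**Lemma 3.** *Fix $j\ge2$ and $\lambda>0$. There are at most $N^{o(1)}$ filters $\psi^k\in\Psi$ and real weights with $\sum_k|w_k|\le N^{\lambda+o(1)}$ such that*

$$\sup_{\mathbf t}\Big|A_j(\psi^{[\rho]};\mathbf t)-\sum_kw_kA_j(\psi^k;\mathbf t)\Big|\le N^{-\lambda(1-\omega)/\omega+o(1)}.$$

*When $\omega=0$, the right side is read as zero.*

Call a sequence *$M$-dependent* if any two subfamilies whose index sets are more than $M$ apart are independent.

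**Lemma 4.** *Fix $c,\eta>0$ and an integer $R>2b/c$. Let $(W_t)_{t\le T}$ and $(W'_t)_{t\le T}$ be $M$-dependent and bounded in modulus by $N^{-c}$. Suppose their mixed moments of order at most $2R$ differ by at most $\delta=O(N^{-b/2-\eta})$. If $Z\sim\mathcal N(0,I_T)$ is independent of both, then $\mathrm{TV}(Z+W,Z+W')\to0$.*

## Appendix C: Proofs of the lemmas

### Proof of Lemma 1

In (GD), take $n=1$ if $h=0$. If $h>0$, take $n=\lceil\lambda\log N/\log(1/h)\rceil$ and use (2.3).

Consider (AR). On the closed disc minus $K$, the function $Q$ has a single-valued square root that is positive on $(h,1)$. We have $Q<0$ on $(a,h)$, and $Q(z)=z^2|z-a|^2|z-h|^2$ on the unit circle. Thus $Q^{-1/2}dz$ is purely imaginary along both $K$ and the circle.

It follows that $\mathrm{Re}\int_h^zQ^{-1/2}$ is single-valued, harmonic off $K$, zero on $K$ and constant on the circle. It is therefore a positive multiple of $\omega(z)$, which also proves (2.4).

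The normal derivative of $\omega(\cdot)$ on each side of $K$ is proportional to $|Q|^{-1/2}$. So its distributional Laplacian is a positive multiple of $dF$. With $\Gamma(z,x)=\log|(1-xz)/(z-x)|\ge0$, there is consequently $\gamma>0$ such that

$$\int\Gamma(z,x)\,dF(x)=\gamma\{1-\omega(z)\},\qquad|z|\le1 .$$

Indeed, both sides are continuous, vanish on the circle and have the same Laplacian.

The empirical law $F_n$ of the $h_{ni}$ converges weakly to $F$, and

$$-n^{-1}\log|B_n(z)|=\int\Gamma(z,x)\,dF_n(x).$$

At $z=\rho\notin K$, this tends to $\gamma(1-\omega)$.

Let $z_n$ maximize $|B_n|$ on $K$, and consider any subsequence along which $z_n\to z\in K$. For each $A>0$, the function $\min(\Gamma,A)$ is continuous on $K\times K$. Hence

$$\liminf\int\Gamma(z_n,x)\,dF_n(x)\ge\int\min\{\Gamma(z,x),A\}\,dF(x).$$

The right side increases to $\gamma$ as $A\to\infty$. Thus $\|B_n\|_K\le e^{-\gamma n+o(n)}$. Take $n=\lceil\lambda\log N/\gamma\rceil$. ∎

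### Proof of Lemma 2

Condition on the loadings. Cumulants of order at least two are shift invariant, so we may take $\mu_i=0$. By (A.1), $y_t/D$ is bounded in every $L^p$, and deleting its shocks dated before $t-M$ changes it negligibly in every $L^p$.

Take a monomial of degree at most $j$ in $(y_{t+\tau}/D,\,y_t/D)$, with $\tau\le M+1$. Its autocovariances are bounded, and they are negligible beyond lag $2M+1$. Its sample mean therefore has variance $O(M/T)$. A cumulant is a fixed polynomial in moments, so Chebyshev's inequality and a union bound over $\tau$ give

$$\max_{\tau\le M+1}|\widehat C_j(\tau)-C_j(\tau)|=O_P(D^jMT^{-1/2}).$$

Since $1+C_2(0)\asymp D^2$, the first claim follows. Since $|p_{n\tau}|\le1$, replacing $\widehat C_j$ by $C_j$ changes $\widehat G^{(k)}_{jn}$ by $O_P(D^jM^2T^{-1/2})$, uniformly in $n$.

Each $B_n$ is analytic and bounded by $C^n$ on a fixed disc of radius $R_0>1$. Cauchy's estimate gives $\sum_{\tau>M}|p_{n\tau}|=O(C^nR_0^{-M})$, which is negligible for $n\le n_N$. Also $|C_j(\tau)|=O(D^j)$. So we may extend the sum over $\tau$ to infinity.

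By (3.2), the extended sum equals $S_j\rho^kB_n(\rho)$ plus a contribution from the errors. In (AR), with $\psi_q=\psi^{[h_q]}$, that contribution is

$$N^{-j/2}\kappa_j(\nu)\sum_qc_q^j\,\frac{h_q^kB_n(h_q)}{1-h_q^j}.$$

In (GD), its modulus is at most $N^{-j/2}|\kappa_j(\nu)|\sum_q|c_q|^jh^n/(1-h^j)$. Because $\sum_q|c_q|^j\le C_0^{j-1}N$, both are $O(N^{1-j/2}\|B_n\|_K)$. The total error is thus $O_P(M^2)\Delta_{jn}$, uniformly in $n$ and $k$. ∎

### Proof of Lemma 3

If $\omega=0$, then $\psi^{[\rho]}\in\Psi$, and we use this filter with weight one. If $\omega=1$, the empty sum suffices. Assume $0<\omega<1$, and put $V=N^\lambda$.

*Class (AR).* Let $\mathcal C\subset\mathbb R^{M+1}$ be the convex hull of $\{\pm V(1,x,\dots,x^M):x\in K\}$. By convex duality, the sup-norm distance from $(1,\rho,\dots,\rho^M)$ to $\mathcal C$ equals

$$\max_p\{p(\rho)-V\|p\|_K\}.$$

The maximum is over real polynomials of degree at most $M$ whose coefficients have $\ell^1$ norm at most one.

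Such a polynomial has $|p|\le1$ on the circle. The maximum principle for $\log|p|$ then gives the two-constants inequality $|p(\rho)|\le\|p\|_K^{1-\omega}$. So the expression in braces can be positive only if $\|p\|_K<V^{-1/\omega}$, and it is then at most $V^{-(1-\omega)/\omega}$.

By Carathéodory's theorem, there are at most $M+2$ points $x_k\in K$ and numbers $w'_k$ with $\sum_k|w_k'|\le V$ such that

$$\Big|\rho^d-\sum_kw'_kx_k^d\Big|\le V^{-(1-\omega)/\omega},\qquad0\le d\le M .$$

For $d>M$, the left side is at most $|\rho|^M+V\max(|a|,|h|)^M$, which is negligible. In view of (3.1), take $\psi^k=\psi^{[x_k]}$ and $w_k=w_k'(1-x_k^j)/(1-\rho^j)$.

*Class (GD).* Put $n=\lfloor\log V/\log(|\rho|/h)\rfloor$. Consider integer vectors $\boldsymbol\tau$ with $0=\tau_1\le\dots\le\tau_j$ and $d=\sum_i\tau_i\le n$. For $\varepsilon\in\{\pm1\}^j$, define

$$\psi_l^{\boldsymbol\tau,\varepsilon}=j^{-1}\sum_{i=1}^j\varepsilon_ih^{\tau_i}1\{l=\tau_i\}.$$

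This filter lies in $\Psi$.

Expand $\varepsilon_1\cdots\varepsilon_j\,A_j(\psi^{\boldsymbol\tau,\varepsilon};\mathbf t)$ and average over the signs. A term survives only if its $j$ factors use each index $i$ exactly once. Hence

$$2^{-j}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_j\,A_j(\psi^{\boldsymbol\tau,\varepsilon};\mathbf t)=j^{-j}h^dm_{\boldsymbol\tau}\,1\{\mathbf t-\min\mathbf t\text{ is a rearrangement of }\boldsymbol\tau\},$$

where $m_{\boldsymbol\tau}\ge1$ is the number of permutations fixing $\boldsymbol\tau$.

Multiply by $j^j(\rho/h)^d/\{m_{\boldsymbol\tau}(1-\rho^j)\}$ and sum over $\boldsymbol\tau$. By (3.1), the result is $A_j(\psi^{[\rho]};\mathbf t)\,1\{d(\mathbf t)\le n\}$. It uses at most $2^j(n+1)^j$ filters, each with weight $O(V)$. By (2.3), the remainder is $O(|\rho|^n)=O(V^{-(1-\omega)/\omega})$. ∎

### Proof of Lemma 4

We use the cumulant bound for dependency graphs of Féray, Méliot and Nikeghbali (2016, Chapter 9). Applied to an $M$-dependent sequence $\xi_1,\dots,\xi_T$ with $|\xi_t|\le A$, it states that the $k$th cumulant of $\Xi=\sum_t\xi_t$ satisfies

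$$|\kappa_k(\Xi)|\le2^{k-1}k^{k-2}\,T\,(2M+1)^{k-1}A^k,\qquad k\ge1.\tag{C.1}$$

**Step 1: expansion of the likelihood.** The density of $Z+W$ with respect to the law of $Z$ is

$$\Lambda(y)=Ee^{\Xi},\qquad \xi_t=y_tW_t-W_t^2/2 .$$

Define $\Lambda'$ and $\xi'_t$ likewise from $W'$. The cube $\mathcal Q=\{\max_t|y_t|\le\log N\}$ has probability tending to one under the laws of both $Z+W$ and $Z+W'$.

For $y\in\mathcal Q$ we may take $A=2N^{-c}\log N$. For large $N$, (C.1) then gives

$$|\kappa_k(\Xi)|/k!\le T\{2e(2M+1)A\}^k\le TN^{-ck/2}\qquad\text{for all }k\ge1 .$$

So the series $\sum_k\kappa_k(\Xi)z^k/k!$ has radius of convergence greater than one. Its exponential agrees with the entire function $Ee^{z\Xi}$ near zero, and hence at $z=1$. Since $cR>2b$, the terms with $k>R$ sum to $o(1)$. Therefore, uniformly on $\mathcal Q$,

$$\log\frac{\Lambda(y)}{\Lambda'(y)}=H(y)+o(1),$$

where

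$$H(y)=\sum_{k=1}^R\frac1{k!}\sum_{t_1,\dots,t_k}\big\{\mathrm{cum}(\xi_{t_1},\dots,\xi_{t_k})-\mathrm{cum}(\xi'_{t_1},\dots,\xi'_{t_k})\big\}.$$

**Step 2: $H$ is nearly constant.** A joint cumulant vanishes when its arguments split into two independent groups. So only tuples of diameter at most $RM$ contribute to $H$.

Each such cumulant is a polynomial of degree at most $R$ in $y_{t_1},\dots,y_{t_k}$. Its coefficients are fixed polynomials in mixed moments of order at most $2R$, and these moments are bounded by one. Grouping tuples by their smallest time gives $H=\sum_tH_t$. Each $H_t$ is a sum of $O(M^R)$ monomials of degree at most $R$ in $y_t,\dots,y_{t+RM}$, with coefficients $O(\delta)$.

Under either law of $y$, the $H_t$ are $(R+1)M$-dependent and $EH_t^2=O(M^{2R}\delta^2)$. Hence

$$\mathrm{Var}(H)=O(TM^{2R+1}\delta^2)\to0 .$$

The expectation of each monomial differs by $O(\delta)$ between the two laws. So the two means of $H$ differ by $O(TM^R\delta^2)\to0$.

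**Step 3: conclusion.** By Chebyshev's inequality, there are constants $m_N$ and sets $\mathcal G_N\subset\mathcal Q$, with probability tending to one under both laws, on which $\Lambda/\Lambda'=e^{m_N+o(1)}$ uniformly. Integrating over $\mathcal G_N$ shows that $m_N\to0$. The likelihood ratio therefore tends to one uniformly on a set of probability tending to one, and the total variation distance tends to zero. ∎
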